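\documentclass[reqno,a4paper,12pt]{amsart}
\usepackage{amssymb,amsfonts,amsmath}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\run}{\mathsf{run}}
\newcommand{\fail}{\mathsf{fail}}
\begin{document}

\begin{center}
{\large R\'enyi's Representation under Independent Right Censoring:\\
An Interlacing Theorem and Finite-Sample Weighted Estimation of the Tail Index}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\noindent Tail index estimation from complete data rests on R\'enyi's representation: the total times on test above the successive largest observations, measured on the cumulative hazard scale, are the points of a Poisson process. We show that right censoring displaces this representation by at most one observation. For an independent sample from any continuous distribution, censored by any vector independent of it, the total time on test $R_i$ above the $i$-th largest uncensored value satisfies $\Gamma_{i-1}\le R_i\le\Gamma_i$ for all $i$ at once, where $(\Gamma_i)$ is a unit Poisson process. This holds at every sample size, and both bounds are sharp. It gives distribution-free bounds for the whole adapted Hill plot and for all estimators weighted by rank among the uncensored extremes. The resulting confidence intervals have guaranteed finite-sample coverage of the tail index when the tail is Pareto above the threshold. For other tails, they meet the range of the local index with the same guarantee. For power weights of exponent $\beta>1/2$ and negligible bias, they are asymptotically as short as the Gaussian intervals. Nothing is assumed about the tail of the censoring distribution or the proportion of uncensored extremes.\bigskip

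\noindent\textbf{AMS 2020 Subject Classification:} 62G32; 62N01; 62G30; 60E15.

\section{\textbf{Introduction}}\label{sec1}

\noindent We observe $Z_l:=\min(X_l,C_l)$ and $\delta_l:=\mathbb{I}_{\{X_l\le C_l\}}$, $1\le l\le n$, under the following assumption.
\begin{itemize}
\item[(A)] $X_1,\dots,X_n$ are independent positive random variables (rv's) with a common continuous cumulative distribution function (cdf) $F$. The vector $(C_1,\dots,C_n)$ takes values in $(0,\infty]^n$ and is independent of $(X_1,\dots,X_n)$.
\end{itemize}
The $C_l$ may be deterministic, discrete, bounded or mutually dependent. Put $\overline F:=1-F$ and $\Lambda:=-\log\overline F$. We call $F$ Pareto-type with tail index $\gamma_1>0$ if $\overline F(tx)/\overline F(t)\to x^{-1/\gamma_1}$ as $t\to\infty$, for all $x>0$. We call it Pareto above $t$ if this ratio equals $x^{-1/\gamma_1}$ for all $x\ge1$.

In the usual model the $C_l$ are an independent sample from a Pareto-type cdf $G$ with index $\gamma_2$, so that a limiting proportion $p:=\gamma_2/(\gamma_1+\gamma_2)$ of the extremes is uncensored. Let $Z_{1:n}\le\dots\le Z_{n:n}$ be the order statistics and $\widehat p_k$ the uncensored fraction of the $k$ largest. \citet{BGDF07} and \citet{EFG08} adapted the estimator of \citet{Hill75} as
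\[
\widehat\gamma^{(EFG)}_{1,k}:=\frac1{k\widehat p_k}\sum_{i=1}^k\log\frac{Z_{n-i+1:n}}{Z_{n-k:n}}.
\]
The Kaplan-Meier integral of \citet{WW14} and the Nelson-Aalen integral of \citet{MNS25} are asymptotically normal for $p>1/2$; see also \citet{BWW19} and \citet{BR23}. To reach every $p\in(0,1)$, \citet{NGM25} raised the estimated survival function $\overline F_n$ to a power. Up to discretization, their estimator is
\begin{equation}\label{NGM}
\frac{\beta}{\widehat p_k}\int_{Z_{n-k:n}}^{Z_{n:n}}\left(\frac{\overline F_n(y)}{\overline F_n(Z_{n-k:n})}\right)^{\beta/\widehat p_k}\frac{dy}y,\qquad\beta>1,
\end{equation}
with asymptotic variance $\sigma_\beta^2:=\gamma_1^2\beta^2/(p(2\beta-1))$. \citet{NGM26} study a truncated version. They point out that their theory concerns a fixed $p>0$ and excludes bounded censoring.

The aim of this line of work is inference that stays valid however strong the censoring is. Limit theorems for a fixed $p$ do not say how accurate they are when few extremes are uncensored. Nor do they cover a finite set of policy limits or the closing date of a study. For complete data, the tool that answers such questions is the representation of \citet{Renyi53}. It underlies the kernel estimators of \citet{CDM85} and the non-asymptotic analysis of \citet{BT15}; see also \citet{LST25}. Under censoring it still applies to the $Z$-sample, but it does not describe how the $Z_l$ and the $\delta_l$ vary together. Our purpose is to supply the missing representation.

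Let $D:=\sum_l\delta_l$, let $T_1>\dots>T_D$ be the uncensored observations in decreasing order, and put $T_{D+1}:=0$. The total time on test above $T_i$ is
\begin{equation}\label{R}
R_i:=\sum_{l=1}^n\big(\Lambda(Z_l)-\Lambda(T_i)\big)_+,\qquad1\le i\le D+1,
\end{equation}
and we set $R_0:=0$. Throughout, $E_1,E_2,\dots$ denote independent standard exponential rv's, $\Gamma_i:=E_1+\dots+E_i$ and $\Gamma_0:=0$. Without censoring, R\'enyi's representation reads $R_i=\Gamma_{i-1}$. We prove that, under (A) alone, the $E_i$ can be chosen so that
\[
\Gamma_{i-1}\le R_i\le\Gamma_i\qquad\text{for all }1\le i\le D+1.
\]

The closest earlier fact concerns the opposite direction of time. Read upwards from the origin, the failures form a Poisson process on the total time on test scale, stopped when nobody is left at risk \citep{BP69,AH78}. We use this fact. It gives exact inference for a prescribed number of the \emph{smallest} failures, and \citet{Gill86} treats the random endpoint asymptotically. Exact intervals for an exponential mean are also available under particular known censoring schemes \citep[see][]{BCI14}. Extremes, however, are counted backwards from the stopping time, and a Poisson process seen backwards from a stopping time may be far from Poisson. For instance, one could stop at the first two points closer than $\epsilon$. What excludes such behavior here is that neither an additional failure nor additional exposure can save the risk set from being exhausted. We combine these two monotonicity properties with the Mecke equation and the coupling theorem of \citet{Strassen65}. We are not aware of an earlier result of this form.

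Let us now define the estimators. The observable counterparts of the $R_i$ are
\[
L_i:=\sum_{l=1}^n\big(\log Z_l-\log T_i\big)_+,\quad1\le i\le D,\qquad L_0:=0.
\]
For $m\le D$ and $w=(w_1,\dots,w_m)$, put
\begin{equation}\label{est}
\widetilde\gamma(w):=\sum_{i=1}^mw_i(L_i-L_{i-1})=\int_{T_m}^\infty w_{N(y)+1}\,Y(y)\,\frac{dy}y,
\end{equation}
where $Y(y)$ counts the observations above $y$ and $N(y)$ the uncensored ones. This is a kernel estimator in the sense of \citet{CDM85}, indexed by rank among the uncensored values. Other kernel estimators for censored data appear in \citet{BAB21}. The power weights
\begin{equation}\label{power}
w_i(\beta):=(i/m)^\beta-((i-1)/m)^\beta,\qquad\beta>0,
\end{equation}
are modelled on \eqref{NGM}. Indeed, in the usual model with $m=k\widehat p_k$, the survival ratio in \eqref{NGM} raised to the power $1/\widehat p_k$ is close to both $Y/k$ and $N/m$. Hence both integrands are close to $(\beta/m)(N/m)^{\beta-1}Y/y$. This only motivates the weights: our theorems concern \eqref{est} and $\widehat\gamma^{(EFG)}_{1,k}$, not \eqref{NGM} itself.

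Section \ref{sec2} states the representation, its consequences and its sharpness. Section \ref{sec3} contains the proofs, and Appendix A the auxiliary propositions.

\section{\textbf{Main results}}\label{sec2}

\begin{theorem}\label{th1}
Assume (A), and let $n\ge1$. On an extension of the probability space there exist independent standard exponential rv's $E_1,E_2,\dots$ such that, almost surely,
\begin{equation}\label{interlace}
\Gamma_{i-1}\le R_i\le\Gamma_i\qquad\text{for all }1\le i\le D+1.
\end{equation}
\end{theorem}

\noindent To pass from $R_i$ to $L_i$, suppose that $\overline F>0$ everywhere. For $t>0$ define the extreme values of the local index above $t$ by
\[
\gamma_-(t):=\inf_{t\le x<y}\frac{\log y-\log x}{\Lambda(y)-\Lambda(x)},\qquad
\gamma_+(t):=\sup_{t\le x<y}\frac{\log y-\log x}{\Lambda(y)-\Lambda(x)}.
\]
If $F$ has a positive continuous density on $[t,\infty)$, these are the infimum and supremum there of $\overline F(x)/(xF'(x))$. If $F$ is Pareto-type, then $\gamma_-(t)\le\gamma_1\le\gamma_+(t)$, with equality when $F$ is Pareto above $t$. An upper bound involving $\gamma_+=\infty$ is void. With the convention $w_{m+1}:=0$, put
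\[
V^-(w):=\sum_{i=1}^m\min(w_i,w_{i+1})E_i,\qquad V^+(w):=\sum_{i=1}^m\max(w_i,w_{i+1})E_i.
\]
The laws of these rv's depend on the weights only.

\begin{theorem}\label{th2}
Assume (A) and $\overline F>0$, and let the $E_i$ be those of Theorem \ref{th1}.
\begin{itemize}
\item[(i)] Almost surely, for all $1\le m\le D$ and all $w\in[0,\infty)^m$,
\[
\gamma_-(T_m)V^-(w)\le\widetilde\gamma(w)\le\gamma_+(T_m)V^+(w).
\]
If $F$ is Pareto above $T_m$, the same holds for all $w\in\mathbb R^m$.
\item[(ii)] Almost surely, for all $k<n$ such that $d:=k\widehat p_k\ge1$,
\[
\gamma_-(Z_{n-k:n})\frac{\Gamma_{d-1}}d\le\widehat\gamma^{(EFG)}_{1,k}\le\gamma_+(Z_{n-k:n})\frac{\Gamma_{d+1}}d.
\]
\item[(iii)] Let $\mathcal W$ be a fixed finite family of vectors of positive weights, of lengths $m=m(w)\ge2$. Let the constants $0\le q^-(w)<q^+(w)\le\infty$ satisfy
\[
\PP\big(V^-(w)\ge q^-(w)\text{ and }V^+(w)\le q^+(w)\text{ for all }w\in\mathcal W\big)\ge1-\alpha.
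\]
Then, with probability at least $1-\alpha$, every $w\in\mathcal W$ with $m\le D$ satisfies
\[
\widet\gamma_{\rm lo}(w)\le\gamma_+(T_m)\quad\text{and}\quad\gamma_-(T_m)\le\widet\gamma_{\rm up}(w),
\]
where $\widet\gamma_{\rm lo}(w):=\widetilde\gamma(w)/q^+(w)$ and $\widet\gamma_{\rm up}(w):=\widetilde\gamma(w)/q^-(w)$. On this event, the interval between these two limits contains $\gamma_1$ whenever $F$ is Pareto above $T_m$.
\end{itemize}
\end{theorem}

\noindent For a single $w$, the equal-tailed interval takes $q^-$ to be the $\alpha/2$-quantile of $V^-(w)$ and $q^+$ the $(1-\alpha/2)$-quantile of $V^+(w)$. If $D<m$, we report $(0,\infty)$. The next result shows that the two sides of \eqref{interlace} correspond to the two ends of the censoring range.

\begin{theorem}\label{th3}
Assume (A), and let the $C_l$ be independent with survival function $\overline F^{(1-p)/p}$, where $0<p\le1$ and $p=1$ means no censoring. Fix $m\ge2$. As $n\to\infty$, we have $\PP(D\ge m)\to1$, and the law of $(R_1,\dots,R_m)$ converges in total variation to
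\[
p\,\mathcal L(\Gamma_0,\dots,\Gamma_{m-1})+(1-p)\,\mathcal L(\Gamma_1,\dots,\Gamma_m).
\]
Consequently, for positive nonincreasing weights, the equal-tailed critical values are the best possible constants. If $q^-$ is increased or $q^+$ is decreased, the corresponding limit errs with probability greater than $\alpha/2$ for a Pareto cdf $F$ and some $p$ and $n$.
\end{theorem}

\noindent Finally, for power weights with $\beta>1/2$, the finite-sample guarantee costs nothing to first order. Write $\mathcal E_t:=\{D\ge m,\ T_m\ge t\}$.

\begin{theorem}\label{th4}
Assume (A), let $m\ge2$, let $w=w(\beta)$ be given by \eqref{power}, and put $w_*:=\max_iw_i\le\max(m^{-\beta},\beta/m)$.
\begin{itemize}
\item[(i)] If $F$ is Pareto above $t$, then
\[
\sup_x\Big|\PP\big(\mathcal E_t,\ \widetilde\gamma(w)\le\gamma_1x\big)-\PP\Big(\sum_{i=1}^mw_iE_i\le x\Big)\Big|\le\frac{2\sqrt m\,w_*}{1-w_*}+\PP(\mathcal E_t^c).
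\]
\item[(ii)] Let $F$ be Pareto-type, $\beta>1/2$ and $m=m_n\to\infty$. The censoring may change arbitrarily with $n$. Suppose that, for some sequence $t_n$,
\[
\PP(\mathcal E_{t_n})\to1\quad\text{and}\quad\sqrt m\,\big(\gamma_+(t_n)-\gamma_-(t_n)\big)\to0.
\]
Then, with $v_\beta:=\beta/\sqrt{2\beta-1}$,
\[
\sqrt m\,\big(\widetilde\gamma(w)-\gamma_1\big)\overset{\mathcal D}\to\mathcal N(0,\gamma_1^2v_\beta^2).
\]
The equal-tailed interval has endpoints $\widetilde\gamma(w)(1\mp z\,v_\beta/\sqrt m)+o_{\PP}(m^{-1/2})$, where $z$ is the standard normal $(1-\alpha/2)$-quantile.
\end{itemize}
\end{theorem}

\begin{remark}
In the usual model with $m\sim pk$, the variance in Theorem \ref{th4}(ii) becomes $\sigma_\beta^2$ on the $\sqrt k$ scale, the same as for \eqref{NGM}. Our bias condition is of von Mises type and does not follow from second-order regular variation alone. In exchange, the censoring needs no regularity.
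\end{remark}

\begin{remark}
The simulations of \citet{NGM25} use the Burr tail $(1+x^{1/\eta})^{-\eta/\gamma_1}$ and the Fr\'echet cdf $\exp(-x^{-1/\gamma_1})$. Their local indices are $\gamma_1(1+x^{-1/\eta})$ and $\gamma_1(e^y-1)/y$ with $y=x^{-1/\gamma_1}$, so $\gamma_-\equiv\gamma_1$ in both cases. For these models the upper limit in Theorem \ref{th2}(iii) is therefore valid for $\gamma_1$ itself, for every $n$, every $m\ge2$ and every $\beta>0$.
\end{remark}

\begin{remark}
One Poisson process serves for both sides of \eqref{interlace} and for all ranks. This is what allows increasing weights, such as \eqref{power} with $\beta>1$, and signed weights. It also allows $w\in\mathcal W$, hence $m$ and $\beta$, to be selected after seeing the data. Nonlinear statistics are covered as well. For example, if $F$ is Pareto above $T_m$, then
\[
\Gamma_{i-1}/\Gamma_m\le L_i/L_m\le\Gamma_i/\Gamma_{m-1},\qquad1\le i<m.
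\]
This gives goodness-of-fit tests of guaranteed level when both $\gamma_1$ and the censoring are unknown.
\end{remark}

\begin{remark}
Theorem \ref{th1} also yields a Gaussian approximation that is uniform over the censoring. By \citet{KMT76}, on a further extension there is a Wiener process $W$ with $\Gamma_i-i-W(i)=O(\log i)$ almost surely. Since also $E_i=O(\log i)$, we get
\[
|R_i-i-W(i)|\le K\log(i+1),\qquad1\le i\le D+1,
\]
where the law of the finite rv $K$ does not depend on $n$, $F$ or the censoring.
\end{remark}

\section{\textbf{Proofs}}\label{sec3}

\subsection{Proof of Theorem \ref{th1}}\mbox{}\smallskip

\noindent\textbf{Step 1: reduction to an inequality.} The $\Lambda(X_l)$ are independent standard exponentials. Almost surely they differ from each other and from all the $\Lambda(C_j)$. Applying $\Lambda$ therefore preserves the $\delta_l$ and the order of the uncensored values. So we may assume that the $X_l$ are standard exponential and that $C_l\in[0,\infty]$.

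Extend \eqref{R} to an infinite sequence $R=(R_1,R_2,\dots)$ by appending, after $R_{D+1}$, independent standard exponential increments that are independent of the data. Write $\Gamma:=(\Gamma_1,\Gamma_2,\dots)$. A function on $\mathbb R^{n+1}$ is applied to a sequence through its first $n+1$ terms. For a bounded continuous $f$ on $\mathbb R^{n+1}$ and a sequence $g$ with $0=g_0\le g_1\le g_2\le\cdots$, put
\[
f^*(g):=\max\{f(r):g_{i-1}\le r_i\le g_i\text{ for all }i\le n+1\}.
\]
It suffices to prove that, for every such $f$,
\begin{equation}\label{dual}
\EE f(R)\le\EE f^*(\Gamma).
\end{equation}
Indeed, Proposition \ref{prop3} then couples the first $n+1$ terms of $R$ and $\Gamma$ so that $\Gamma_{i-1}\le R_i\le\Gamma_i$. Drawing these terms of $\Gamma$ from their conditional law given those of $R$ realizes the coupling on an extension of the original space. The remaining $E_i$ are drawn independently.

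By conditioning, it is enough to prove \eqref{dual} for deterministic censoring times $c_1,\dots,c_n$. We smooth these by replacing each $c_l$ with $\kappa c_l$, where $\kappa:=e^{\epsilon U}$ and $U$ is uniform on $[-1,1]$ and independent of everything else. As $\epsilon\downarrow0$, the corresponding sequence $R$ converges almost surely to the original one, because $X_l\ne c_l$. So we fix $\epsilon>0$ and prove \eqref{dual} for the censoring times $\kappa c_l$.\smallskip

\noindent\textbf{Step 2: survival of the risk set.} We generate the sample as in Proposition \ref{prop1}, from independent standard exponentials $S_1,S_2,\dots$ and a random ordering of the individuals. There $\run(s)$ lets the risk set accumulate a total time on test $s$, and $\fail$ removes one of its members. For $s_1,\dots,s_j>0$, apply to the initial state, from left to right, the operations
\[
\run(s_j),\ \fail,\ \run(s_{j-1}),\ \fail,\ \dots,\ \fail,\ \run(s_1).
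\]
Let $a_j(s_1,\dots,s_j)$ be the probability, over $\kappa$ and the ordering, that the resulting risk set is nonempty. Note that $s_1$ is used last. We have $a_j=0$ for $j>n$, and we put $a_0:=1$. These functions have three properties.
\begin{itemize}
\item[(P1)] $a_j$ is nonincreasing in each argument.
\item[(P2)] $a_{j+1}(\dots,s',s'',\dots)\le a_j(\dots,s'+s'',\dots)$ for any two adjacent arguments.
\item[(P3)] $|a_j(s)-a_j(s')|\le(2\epsilon)^{-1}\max_i|\log s_i-\log s_i'|$.
\end{itemize}
By Proposition \ref{prop2}, inserting an operation anywhere can only shrink the final risk set. Inserting a $\run$ gives (P1), and inserting a $\fail$ gives (P2). For (P3), multiplying all the $s_i$ by $\lambda$ has the same effect on the final risk set as dividing $\kappa$ by $\lambda$. This changes the law of $\kappa$ by at most $|\log\lambda|/(2\epsilon)$ in total variation. If the maximum in (P3) equals $b$, then by (P1) the value $a_j(s')$ lies between $a_j(e^bs)$ and $a_j(e^{-b}s)$, and (P3) follows.

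For an increasing sequence $g$ with gaps $s_i:=g_i-g_{i-1}>0$, define
\[
Q(g):=\sum_{j=1}^na_j(s_1,\dots,s_j),\qquad u_l(g):=-\frac{\partial Q}{\partial s_l}(g).
\]
By (P3), $Q$ is a locally Lipschitz function of the gaps, hence differentiable almost everywhere. By (P1), $u_l\ge0$, and $u_l=0$ for $l>n$. Since $0\le Q\le n$, integration in $s_l$ gives $\EE u_l(\Gamma)\le n$.

For $x\ge0$, let $\Gamma^x$ be the sequence $\Gamma$ with the point $x$ inserted, that is,
\[
\Gamma_i^x:=\max\big(\Gamma_{i-1},\min(x,\Gamma_i)\big),\qquad i\ge1.
\]
Thus $\Gamma^0=(0,\Gamma_1,\Gamma_2,\dots)$. For $x>0$ different from all the $\Gamma_i$, put
\[
h(x):=1+Q(\Gamma)-Q(\Gamma^x).
\]
We claim that
\begin{equation}\label{h}
h\ge0,\qquad h(x)=1\ \text{ for }x>\Gamma_n.
\end{equation}
Let $\Gamma_{l-1}<x<\Gamma_l$. The terms of $Q(\Gamma^x)$ with index $j<l$ equal those of $Q(\Gamma)$, and the term with index $l$ is at most $1$. For $j\ge l$, (P2) bounds the term with index $j+1$ by the term of $Q(\Gamma)$ with index $j$. This proves $h\ge0$. The second assertion holds because $Q$ involves only the first $n$ points.

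The function $h$ extends continuously to $[0,\infty)$. Indeed, at $x=\Gamma_l-b$ and $x=\Gamma_l+b$ the gaps of $\Gamma^x$ are, respectively,
\[
(\dots,E_l-b,\,b,\,E_{l+1},\dots)\quad\text{and}\quad(\dots,E_l,\,b,\,E_{l+1}-b,\dots).
\]
By (P3), as $b\downarrow0$ both values of $Q$ differ by $o(1)$ from its value at $(\dots,E_l,b,E_{l+1},\dots)$, and the latter has a limit by (P1). The same argument at the origin gives
\begin{equation}\label{h0}
h(0)=\sum_{j=0}^n\big\{a_j(E_1,\dots,E_j)-a_{j+1}(0+,E_1,\dots,E_j)\big\}.
\end{equation}

\noindent\textbf{Step 3: the law of $R$.} We show that
\begin{equation}\label{law}
\EE f(R)=\EE\big[f(\Gamma)u_1(\Gamma)\big]+\EE\big[f(\Gamma^0)h(0)\big].
\end{equation}
Let $\rho_j$ be the time on test still available after the $j$-th $\fail$, as in Proposition \ref{prop1}. By that proposition, the gaps of $R$ are $\rho_D,S_D,\dots,S_1$, followed by independent standard exponentials. Moreover, for $s>0$,
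\begin{align*}
\PP(D\ge j\mid S_1,\dots,S_j)&=a_j(S_j,\dots,S_1),\\
\PP(\rho_j>s\mid S_1,\dots,S_j)&=a_{j+1}(s,S_j,\dots,S_1).
\end{align*}
Consider first the event $\{D=j,\ R_1>0\}=\{0<\rho_j\le S_{j+1}\}$. Given $S_1,\dots,S_j$, the rv $\rho_j$ has density $-\partial_1a_{j+1}(s,S_j,\dots,S_1)$ on $(0,\infty)$. The requirement $S_{j+1}\ge s$ contributes the factor $e^{-s}$, which is the density of one more exponential gap. Hence
\[
\EE\big[f(R);\,D=j,\ R_1>0\big]=-\EE\big[f(\Gamma)\,\partial_1a_{j+1}(E_1,\dots,E_{j+1})\big].
\]
Next, $\{D=j,\ R_1=0\}=\{D\ge j\}\setminus\{\rho_j>0\}$, and $\rho_j>0$ implies $D\ge j$. Hence
\[
\EE\big[f(R);\,D=j,\ R_1=0\big]=\EE\big[f(\Gamma^0)\{a_j(E_1,\dots,E_j)-a_{j+1}(0+,E_1,\dots,E_j)\}\big].
\]
Summing over $0\le j\le n$ and using \eqref{h0} gives \eqref{law}.\smallskip

\noindent\textbf{Step 4: proof of \eqref{dual}.} For $l\ge0$, let $f_l(g)$ be the maximum of $f(r)$ subject to $g_{i-1}\le r_i\le g_i$ for $i\le l$ and $r_i=g_i$ for $i>l$. Then $f=f_0\le f_1\le f_2\le\cdots$. Since $u_l\ge0$ and $u_{n+1}=0$, summation by parts gives
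\begin{equation}\label{abel}
\sum_{l=1}^nf_l\,(u_l-u_{l+1})=f\,u_1+\sum_{l=1}^n(f_l-f_{l-1})\,u_l\ge f\,u_1.
\end{equation}
Now define
\[
\varphi(x):=\max\{f(r):\Gamma_{i-1}\le r_i\le\Gamma_i^x\text{ for all }i\le n+1\},\qquad x\ge0.
\]
This function is continuous and nondecreasing, with $\varphi(0)=f(\Gamma^0)$ and $\varphi(x)=f^*(\Gamma)$ for $x\ge\Gamma_{n+1}$. For $\Gamma_{l-1}<x<\Gamma_l$, the point $x$ is the $l$-th point of $\Gamma^x$. Increasing it lengthens the $l$-th gap and shortens the next one. Therefore, on this interval,
\[
\varphi(x)=f_l(\Gamma^x)\qquad\text{and}\qquad h'(x)=(u_l-u_{l+1})(\Gamma^x),
\]
the latter for almost every $(\Gamma,x)$.

The Mecke equation \citep[Theorem 4.1]{LP17} states that
\[
\EE\sum_{l\ge1}\Psi(\Gamma,\Gamma_l)=\EE\int_0^\infty\Psi(\Gamma^x,x)\,dx
\]
for measurable $\Psi\ge0$, and hence for integrable $\Psi$. Applied to absolute values, it gives $\EE\int_0^\infty|h'(x)|\,dx\le2n^2$. As $h$ is continuous, and locally Lipschitz between the points $\Gamma_l$, it is almost surely absolutely continuous. Using \eqref{abel}, the Mecke equation and an integration by parts, we obtain
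\begin{align*}
\EE\big[f(\Gamma)u_1(\Gamma)\big]&\le\EE\sum_{l=1}^nf_l(\Gamma)\,(u_l-u_{l+1})(\Gamma)=\EE\int_0^\infty\varphi(x)h'(x)\,dx\\
&=\EE f^*(\Gamma)-\EE\big[f(\Gamma^0)h(0)\big]-\EE\int_0^\infty h\,d\varphi.
\end{align*}
The last integral is nonnegative, by \eqref{h} and the monotonicity of $\varphi$. Together with \eqref{law}, this proves \eqref{dual} and the theorem.\hfill$\square$

\subsection{Proof of Theorem \ref{th2}}
Put $b_i:=w_i-w_{i+1}$. Summation by parts gives
\[
\sum_{i=1}^mw_i(R_i-R_{i-1})=\sum_{i=1}^mb_iR_i=\sum_{i=1}^mw_iE_i-\sum_{i=1}^mb_i(\Gamma_i-R_i).
\]
By \eqref{interlace}, $0\le\Gamma_i-R_i\le E_i$. So, for all real weights,
\begin{equation}\label{pivot}
V^-(w)\le\sum_{i=1}^mw_i(R_i-R_{i-1})\le V^+(w).
\end{equation}
Put $T_0:=\infty$. The differences $L_i-L_{i-1}$ and $R_i-R_{i-1}$ are the sums of the increments of $\log$ and of $\Lambda$, respectively, over the same intervals $[T_i,\min(Z_l,T_{i-1})]$ with $Z_l>T_i$. Hence, for $i\le m$,
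\[
\gamma_-(T_m)(R_i-R_{i-1})\le L_i-L_{i-1}\le\gamma_+(T_m)(R_i-R_{i-1}),
\]
with equality if $F$ is Pareto above $T_m$. With \eqref{pivot}, this proves (i).

For (ii), let $t:=Z_{n-k:n}$. Then $T_{d+1}\le t\le T_d$, and so
\[
\Gamma_{d-1}\le R_d\le\sum_l\big(\Lambda(Z_l)-\Lambda(t)\big)_+\le R_{d+1}\le\Gamma_{d+1}.
\]
Since $d\,\widehat\gamma^{(EFG)}_{1,k}=\sum_l(\log Z_l-\log t)_+$, the same comparison of increments gives (ii). Finally, on the event used to define $q^\pm$, the inequalities in (iii) follow from (i).\hfill$\square$

\subsection{Proof of Theorem \ref{th3}}
The $\Lambda(Z_l)$ are independent exponentials with mean $p$. They are independent of the $\delta_l$, which are independent Bernoulli$(p)$ rv's; in particular $\PP(D\ge m)\to1$. By R\'enyi's representation, the spacings
\[
\xi_j:=j\big\{\Lambda(Z_{n-j+1:n})-\Lambda(Z_{n-j:n})\big\},\qquad1\le j<n,
\]
are independent exponentials with mean $p$. Read the indicators from the largest observation downwards, and extend both them and the $\xi_j$ to infinite independent sequences. Let $K_i$ be the position of the $i$-th indicator equal to $1$. On $\{D\ge m\}$ we have $R_i=\sum_{j<K_i}\xi_j$ for all $i\le m$.

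The differences $K_i-K_{i-1}$, with $K_0:=0$, are independent and geometric on $\{1,2,\dots\}$ with parameter $p$. A sum of that many $\xi_j$ is standard exponential. The number $K_1-1$ is $0$ with probability $p$, and otherwise has the same geometric law. Thus $(\sum_{j<K_i}\xi_j)_{i\le m}$ has exactly the stated mixture law, which proves the convergence.

If $F$ is Pareto and $w$ is nonincreasing, it follows that the law of $\widetilde\gamma(w)/\gamma_1$ tends to $p\,\mathcal L(V^-(w))+(1-p)\,\mathcal L(V^+(w))$. Both components have positive densities on $(0,\infty)$. Taking $p=1$ shows that $q^-$ cannot be increased, and taking $p$ small shows that $q^+$ cannot be decreased.\hfill$\square$

\subsection{Proof of Theorem \ref{th4}}
Let $w_i^-$ and $w_i^+$ be the coefficients of $V^-=V^-(w)$ and $V^+=V^+(w)$, and put $V:=\sum_iw_iE_i$. Then $V^-\le V\le V^+$. The weights are monotone and sum to one, so
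\[
\sum_i(w_i^+-w_i^-)\le2w_*,\qquad\sum_iw_i^-=1-w_*,\qquad\Big(\sum_i(w_i^-)^2\Big)^{1/2}\ge\frac{1-w_*}{\sqrt m}.
\]
Under the assumption of (i), Theorem \ref{th2} gives $V^-\le\widetilde\gamma(w)/\gamma_1\le V^+$ on $\mathcal E_t$. Both probabilities compared in (i) therefore lie between $\PP(V^+\le x)-\PP(\mathcal E_t^c)$ and $\PP(V^-\le x)$. Proposition \ref{prop4} completes the proof of (i).

For (ii), $mw_i$ is the average of $\beta u^{\beta-1}$ over $((i-1)/m,i/m)$. This function is square integrable on $(0,1)$, so $m\sum_iw_i^2\to v_\beta^2$. Since $\sqrt m\,w_*\to0$, Lyapunov's theorem gives $\sqrt m(V-1)\overset{\mathcal D}\to\mathcal N(0,v_\beta^2)$. Also $\sqrt m\,\EE(V^+-V^-)\le2\sqrt m\,w_*\to0$. On $\mathcal E_{t_n}$,
\[
\gamma_-(t_n)V^-\le\widetilde\gamma(w)\le\gamma_+(t_n)V^+,
\]
and both bounds equal $\gamma_1V+o_{\PP}(m^{-1/2})$. This proves the asymptotic normality. Since $\sqrt m(V^\pm-1)$ have the same limit as $\sqrt m(V-1)$, we also get $\sqrt m(q^\pm-1)\to\pm z\,v_\beta$, which gives the endpoints.\hfill$\square$
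\bigskip

\noindent\textbf{Conclusion}\smallskip

\noindent Under assumption (A):
\begin{itemize}
\item The total times on test above the uncensored extremes interlace with a unit Poisson process, at every sample size.
\item Rank-weighted estimators can be calibrated without knowing or estimating the censoring distribution. The effective sample size is the number $m$ of uncensored extremes, and weak and strong censoring need no separate treatment.
\item The bias due to a non-Pareto tail remains, as it does for complete data. For nonnegative weights, it is controlled by the range of the local index of $F$ above the threshold.
\end{itemize}

\section{\textbf{Appendix A}}

\noindent Fix $c_1,\dots,c_n\in[0,\infty]$ and an ordering of $\{1,\dots,n\}$. A \emph{state} is a pair $(x,B)$, consisting of a time $x\in[0,\infty]$ and a risk set $B\subset\{l:c_l>x\}$. The initial state is $(0,\{l:c_l>0\})$. If no failure occurs, the time on test accumulated up to time $y\ge x$ is
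\[
e_{x,B}(y):=\sum_{l\in B}\big(\min(c_l,y)-x\big).
\]
Define two operations on states.
\begin{itemize}
\item For $s\ge0$, $\run(s)$ maps $(x,B)$ to $(y,\{l\in B:c_l>y\})$, where $y:=\inf\{z\ge x:e_{x,B}(z)>s\}$ and $\inf\emptyset=\infty$.
\item $\fail$ keeps $x$ and removes from $B$ its first member in the ordering, if there is one.
\end{itemize}
Applying $\run(s)$ and then $\run(s')$ is the same as applying $\run(s+s')$. The risk set is nonempty after $\run(s)$ if and only if $s<e_{x,B}(\infty)$.

\begin{proposition}\label{prop1}
Let $S_1,S_2,\dots$ be independent standard exponentials, and let the ordering be uniformly random and independent of them. Apply $\run(S_1),\fail,\run(S_2),\fail,\dots$ to the initial state. The times and labels of the individuals removed by $\fail$ have the law of the uncensored observations in a standard exponential sample censored at $c_1,\dots,c_n$.

Let $\rho_j$ be the value of $e_{x,B}(\infty)$ after the $j$-th $\fail$, and $\rho_0$ its initial value. Then $D\ge j+1$ if and only if $S_{j+1}<\rho_j$, and
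\[
(R_1,R_2-R_1,\dots,R_{D+1}-R_D)=(\rho_D,S_D,\dots,S_1).
\]
\end{proposition}

\begin{proof}
This is the classical total time on test construction \citep{BP69}, with the labels chosen through one ordering. Suppose that the sample is in state $(x,B)$ at time $0$ or just after an observed failure. By lack of memory, the next observed failure is that of $l\in B$, in $dy$, with conditional probability
\[
\exp(-e_{x,B}(y))\,\mathbb I_{\{y<c_l\}}\,dy.
\]
The derivative of $e_{x,B}$ is the size of the current risk set. So the time on test up to the next failure is standard exponential, with no failure if it exceeds $e_{x,B}(\infty)$, and the failing individual is uniform on the current risk set.

It remains to check that $\fail$ makes a uniform choice. Given the $S_j$ and the earlier failures, the ordering is uniform among those in which each earlier failing individual precedes the rest of the risk set of its time. The current risk set is contained in all those sets and contains none of those individuals. Permuting its members thus preserves the conditional law, so its first member is uniform.

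Finally, $R_i$ is the time on test accumulated after the $i$-th last failure, and $R_{D+1}$ is the total. This gives the last formula.
\end{proof}

\begin{proposition}\label{prop2}
Write $(x,B)\preceq(x',B')$ if $x\le x'$ and $B'\subset B$. Each operation preserves this order and maps every state to a state at least as large. Consequently, inserting an operation anywhere in a finite sequence of operations can only shrink the final risk set.
\end{proposition}

\begin{proof}
Neither operation decreases the time or enlarges the risk set. Now let $(x,B)\preceq(x',B')$.

For $z\ge x'$ we have $e_{x',B'}(z)\le e_{x,B}(z)$. Hence the times reached by $\run(s)$ satisfy $y\le y'$, and $\{l\in B':c_l>y'\}\subset\{l\in B:c_l>y\}$.

For $\fail$, the case $B=\emptyset$ is trivial, so let $l$ be the first member of $B$. If $l\in B'$, then it is also the first member of $B'$ and is removed from both sets. Otherwise $B'\subset B\setminus\{l\}$ already. In both cases the inclusion persists.

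An inserted operation makes the current state at least as large, and all later operations preserve the comparison.
\end{proof}

\begin{proposition}\label{prop3}
Let $\mu$ and $\nu$ be probability measures on $\mathbb R^d$, and let $\mathcal K\subset\mathbb R^d\times\mathbb R^d$ be closed and nonempty. Suppose that $\int f\,d\mu\le\int\psi\,d\nu$ for all bounded continuous $f$ and $\psi$ with $f(r)\le\psi(g)$ for $(r,g)\in\mathcal K$. Then some probability measure concentrated on $\mathcal K$ has marginals $\mu$ and $\nu$.
\end{proposition}

\begin{proof}
This is Theorem 7 of \citet{Strassen65}, applied to the weakly closed convex set of probability measures concentrated on $\mathcal K$.
\end{proof}

\begin{proposition}\label{prop4}
If $0\le b_i\le b_i'$ for $1\le i\le m$, and the $b_i$ are not all zero, then for all $x$
\[
0\le\PP\Big(\sum_ib_iE_i\le x\Big)-\PP\Big(\sum_ib_i'E_i\le x\Big)\le\frac{\sum_i(b_i'-b_i)}{\big(\sum_ib_i^2\big)^{1/2}}.
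\]
\end{proposition}

\begin{proof}
Change the coefficients one at a time. Let $S$ be the sum of the other terms when $b_i$ is changed, and let $E'$ be a further independent standard exponential. Laplace transforms show that
\[
\PP(S+b_iE_i\le x)-\PP(S+b_i'E_i\le x)
\]
equals $b_i'-b_i$ times the density of $S+b_iE_i+b_i'E'$ at $x$. This density is log-concave, with variance at least $\sum_jb_j^2$. A log-concave density is bounded by the reciprocal of its standard deviation \citep[Lemma 5.5]{LV07}. Summing over $i$ gives the result.
\end{proof}

\end{document}
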